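# A Dichotomy for Network Coding with Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han showed that correlated sources can be multicast over an acyclic network exactly when their conditional entropies do not exceed the corresponding cut capacities. In his theorem every sink reproduces every source. This paper determines which other patterns of observations and demands admit such a matching condition, for finite memoryless sources and acyclic networks of noiseless links. The cut-set condition is necessary and sufficient for two types of pattern, which are variants of multicast and of two-level multicast. For every other pattern there is a fixed source, generated by at most 14 fair bits per letter, whose transmissibility over a given network with rational capacities is undecidable. This covers the network versions of the Gray–Wyner problem (one source node, two sinks) and of the Ahlswede–Körner–Wyner problem (one source, one helper, one sink).

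For the latter problem we also classify the sources. The cut-set condition is sufficient on all networks if and only if the source and the helper are conditionally independent given their common part. For every other pair with a rational distribution, transmissibility is undecidable when the capacities are rational combinations of five fixed computable numbers.

## I. Introduction

Three classical problems of lossless source coding involve two correlated sources: those of Slepian and Wolf, of Ahlswede, Körner and Wyner [4], [5], and of Gray and Wyner [6]. Each has a single-letter solution on its own small graph. For the first, the graph can be replaced by any acyclic network. Han [2] did this for one sink in 1980. He later [3] combined that result with the multicast theorem of Ahlswede, Cai, Li and Yeung [1], obtaining a *matching condition* between source and network for any number of sinks.

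Han restricted attention to sinks that demand all the sources, because the known characterizations for general demands were not computable. He also asked which types of network are governed by polymatroids. For independent sources he showed that multiple-access and broadcast networks are, and that his method breaks down for interference networks.

We determine how far a matching condition can be extended. Fix a *pattern*, which says what each source node observes and what each sink demands, and let the network vary. We prove that either the cut-set condition is always sufficient, or transmissibility is undecidable for one fixed source. The first alternative holds for just two explicit types of pattern. In Han's own model with at least two source nodes, removing one source from the demand of one sink already leads to the second alternative. Of the three classical problems, only that of Slepian and Wolf remains decidable on general networks.

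Several positive results beyond multicast are known. Koetter and Médard [7] treated disjoint and two-level multicast. The case of one source node and two sinks, with independent private and common messages, is also solved (see [8] and its references). Bakshi and Effros [9] showed that the cut-set condition remains sufficient when the sinks have side information, and gave an inner bound when it is located elsewhere. Cohen, Avestimehr and Effros [10] posed the helper problem on general networks and found bounds that meet for some families. Our results show that no decidable condition covers all networks, even with one sink.

On the negative side, Rasala Lehman and Lehman [11] classified the complexity of finding linear codes. Chan and Grant [12] encoded entropy functions in networks with many sinks. Kamath, Anantharam, Tse and Wang [13] reduced exact zero-error multiple unicast to two-unicast, and Fahim and Cadambe [14] showed that linear codes are insufficient for two-unicast-Z networks. Li [15] proved that exact solvability is undecidable. Yashfe [16] proved the same for membership in the almost entropic cone, and Chen [17] for linear information inequalities and strict improvement of an index code. Wydaeghe [18] constructed Gaussian relay networks with noncomputable capacity.

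The network problems in these negative results have independent messages. With independent messages, the helper problem and the two-sink broadcast problem over noiseless links are solved by routing. Our main task is therefore to make the correlation of two sources enforce the constraints that are usually enforced by additional sinks.

Section II gives the definitions. Section III states the results and reduces the classification to four patterns. Section IV constructs a network that tests a polymatroid. Section V treats the four patterns, and Section VI treats the helper problem for an arbitrary pair of sources.

## II. Preliminaries and Notations

### A. Patterns and networks

A *pattern* $\Pi$ consists of a finite index set $K$, disjoint finite nonempty sets $\Phi$ of source nodes and $\Psi$ of sinks, and nonempty subsets
$$O_s\subset K\quad(s\in\Phi),\qquad D_t\subset K\quad(t\in\Psi),$$
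with $\bigcup_s O_s=K$. Node $s$ observes the sources indexed by $O_s$, and sink $t$ demands those indexed by $D_t$. We put $D=\bigcup_tD_t$. Inclusions need not be strict.

A *network* $(G,c)$ for $\Pi$ is a finite acyclic directed graph $G$ with capacities $c_e\ge0$. Its nodes include $\Phi\cup\Psi$, and no edge enters $\Phi$.

### B. Sources and codes

A *source* is a finite-valued random vector $X_K=(X_k)_{k\in K}$, repeated independently in time. Logarithms are to base 2.

In a code of length $n$ and *slack* $\tau$, edge $e$ carries one of at most $2^{n(c_e+\tau)}$ messages without noise. A message leaving $s\in\Phi$ is a function of $X_{O_s}^n$. A message leaving any other node is a function of the messages entering that node. Sink $t$ estimates $X^n_{D_t}$ from its incoming messages.

**Definition 2.1** (cf. [3]). The source is *transmissible* over $(G,c)$ if, for all $\tau,\varepsilon>0$ and all large $n$, some code of length $n$ and slack $\tau$ has error probability at most $\varepsilon$ at every sink.

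### C. Matching condition

For a set $M$ of nodes, let $c(M,\overline M)$ be the total capacity of the edges from $M$ to its complement. Let $O(\overline M)$ and $D(\overline M)$ be the unions of the observation sets and of the demand sets of the nodes in $\overline M$. The *matching condition* is
$$H\big(X_{D(\overline M)}\,\big|\,X_{O(\overline M)}\big)\le c(M,\overline M)\quad\text{for all }M.\tag{1}$$
It is always necessary. Indeed, the messages entering $\overline M$ and the observations made in $\overline M$ determine all estimates made in $\overline M$, and Fano's inequality gives (1).

Han's theorem [3] says that (1) is sufficient when $K=\Phi$, $O_s=\{s\}$ and $D_t=K$ for all $s,t$.

### D. Almost entropic polymatroids

Put $[m]=\{1,\dots,m\}$. Let $\overline\Gamma^*_m$ be the closure of the set of vectors $(H(Z_S))_{\emptyset\ne S\subset[m]}$, where $Z_1,\dots,Z_m$ are finite-valued random variables. It is a convex cone [20], and it is not polyhedral for $m\ge4$ [21].

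**Theorem 2.1** (Yashfe [16, Theorem 1]). *No algorithm decides, given $m$ and an integer vector $h$, whether $h\in\overline\Gamma^*_m$.*

**Definition 2.2.** A source is *universal* for $\Pi$ if for every $m$ there are a graph $G_m$, a number $\eta_m>0$ and an affine map $h\mapsto c(h)$ with the following property. Whenever
$$0\le h(S)\le h([m])\le\eta_m\quad\text{for all }S,\tag{2}$$
the pair $(G_m,c(h))$ is a network for $\Pi$, and the source is transmissible over it if and only if $h\in\overline\Gamma_m^*$.

The source is *effectively universal* if, in addition, $\eta_m$ and the coefficients of the map are rational, and they and $G_m$ can be computed from $m$.

Every point of $\overline\Gamma^*_m$ satisfies the first two inequalities in (2), and the third can be arranged by scaling. By Theorem 2.1, transmissibility of an effectively universal source over networks with rational capacities is therefore undecidable.

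### E. Limiting entropies

In every converse proof we choose codes with $n\to\infty$ and $\tau,\varepsilon\to0$. Along a subsequence, $H(P)/n$ converges for each of the finitely many tuples $P$ of messages and source blocks under consideration. We write $\hat H$ for the limit and $\hat I$ for the associated mutual information. In these expressions a source letter stands for its whole block.

We write

- $P\preceq Q$ if $\hat H(P|Q)=0$;
- $P\equiv Q$ if $P\preceq Q$ and $Q\preceq P$;
- $P\perp Q$ if $\hat I(P;Q)=0$.

All Shannon inequalities hold for $\hat H$. The limiting entropy of a message is at most the capacity of its edge. By Fano's inequality, the demand of a sink is $\preceq$ its input. We repeatedly use the following two facts and their conditional versions.

**(F1)** If $P\preceq Q$ and $\hat H(P)\ge\hat H(Q)$, then $P\equiv Q$. In particular, suppose that $P\preceq Q$ and that $Q$ is a tuple of messages whose capacities sum to $\hat H(P)$. Then $P\equiv Q$, the messages are independent in the limit, and each has limiting entropy equal to its capacity.

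**(F2)** If $(P,Q)\perp Z$, then $\hat H(P|Q,Z)=\hat H(P|Q)$.

**Lemma 2.1.** *Suppose that $(Z,Q)\preceq\Omega$, $\;P\perp\Omega$, $\;\hat H(F)\le\hat H(P)$ and $(Z,P)\preceq(F,Q)$. Then $Z\preceq Q$.*

*Proof.* Since $P\preceq(F,\Omega)$,
$$\hat H(F|\Omega)\ge\hat H(P|\Omega)=\hat H(P)\ge\hat H(F).$$
Thus $F\perp\Omega$, and (F2) gives $\hat H(Z|Q)=\hat H(Z|Q,F)=0$. ∎

## III. Main Results

**Definition 3.1.** A pattern is of *multicast type* if $D_t=D$ for all $t$, and each $s$ satisfies $O_s\subset D$ or $O_s\supset D$. It is of *two-level type* if $D_t=D$ for all but at most one $t$, and $O_s\supset D$ for all $s$.

**Theorem 3.1.** *Let $\Pi$ be a pattern.*

1. *If $\Pi$ is of multicast or two-level type, then a source is transmissible over a network for $\Pi$ if and only if (1) holds.*
2. *Otherwise $\Pi$ has an effectively universal source that is a function of at most 14 independent fair bits. For this fixed source, transmissibility over networks with rational capacities is undecidable. In particular, (1) is not sufficient.*

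**Corollary 3.1.** *Suppose that there are at least two source nodes and that each observes only its own source. Then (1) is sufficient for all sources and networks if and only if every sink demands every source. For any other demands, part 2 of Theorem 3.1 applies.*

The *helper pattern* has a node $s_1$ observing $X$, a node $s_2$ observing $Y$, and one sink demanding $X$. Let $J$ be the Gács–Körner common part of $(X,Y)$ [22]. It is the connected component containing $X$ and $Y$ in the bipartite graph whose edges are the pairs of positive probability.

**Theorem 3.2.** *Consider a pair $(X,Y)$ in the helper pattern.*

1. *If $I(X;Y|J)=0$, then (1) is necessary and sufficient on every network.*
2. *If $I(X;Y|J)>0$, then the pair is universal.*
3. *If $I(X;Y|J)>0$ and the distribution is rational, there are computable real numbers $\beta,\gamma$, depending only on the pair, with the following property. Transmissibility is undecidable over networks whose capacities are given as rational linear combinations of $1,H(X),H(X|Y),\beta,\gamma$.*

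**Remark 3.1.** For a universal source, the capacity vectors on $G_4$ that allow transmission do not form a polyhedron, since $\overline\Gamma^*_4$ is not polyhedral. Thus (1) is not sufficient in part 2 of Theorem 3.2, and no finite list of linear inequalities can replace it on that graph.

**Remark 3.2.** The undecidability in part 3 does not come from the representation of the capacities. Fix a basis over $\mathbb Q$ of the span of the five numbers. Equality in this span is decided by comparing coefficients, and strict inequality by numerical approximation. Hence (1) itself is decidable on these networks.

*Proof of Theorem 3.1, part 1.* This part follows from known results.

For multicast type, apply Han's theorem to $X'_s=X_{O_s\cap D}$, $s\in\Phi$. These variables together are equivalent to $X_D$. Discarding the other observations does not change (1). Indeed, either some source node in $\overline M$ observes all of $D$, in which case the left side is zero before and after, or no node in $\overline M$ discards anything.

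For two-level type, all source nodes know $X_D^n$ and can act as a single node. By (1), the minimum cut from this node to $t$ is at least $H(X_{D_t})$. The slack raises every positive minimum cut by at least $\tau$. Let $t_0$ be the exceptional sink, or any sink if there is none. Compress $X_D^n$ into two messages whose rates are sufficiently close to $H(X_{D_{t_0}})$ and $H(X_D|X_{D_{t_0}})$, with the first describing $X^n_{D_{t_0}}$.

Regard the two messages as one vector over a large finite field, and split the edges into unit edges. By [23], there is a linear code that gives each sink a space of linear forms whose dimension is the smaller of its minimum cut and the length of the vector. An invertible transformation at the source makes the space of $t_0$ contain the coordinates of the first message. All other sinks have full rank and recover both messages. This is the two-level argument of [7]. ∎

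For part 2 we use four patterns on two sources.

| | Observations | Demands |
|---|---|---|
| $\Pi_1$ | $s_1$: $X$, or $(X,Y)$; $\ s_2$: $Y$ | $t_1$: $X$ |
| $\Pi_2$ | $s$: $(X,Y)$ | $t_1$: $X$; $\ t_2$: $Y$ |
| $\Pi_3$ | $s_1$: $X$; $\ s_2$: $(X,Y)$ | $t_1$: $X$; $\ t_2$: $(X,Y)$ |
| $\Pi_4$ | $s$: $(X,Y)$ | $t_1$: $X$; $\ t_2$: $(X,Y)$; $\ t_3$: $X$ |

The first row has two versions. We say that $\Pi$ *contains* a row if that row is obtained by keeping two indices $i,j\in K$ and some of the source nodes and sinks.

**Lemma 3.1.** *A pattern containing none of $\Pi_1,\dots,\Pi_4$ is of multicast or two-level type.*

*Proof.* Since $\Pi_1$ is excluded, we have:

$(*)$ If $i\in D_t$ and $j\notin D_t$, then every node observing $j$ observes $i$.

If all $D_t$ equal $D$, then $(*)$ says that the pattern is of multicast type.

Otherwise choose $t$ with $D_t\ne D$, and take any $i\in D_t$ and $j\in D\setminus D_t$. By $(*)$ some node observes both. Some sink demands $j$, and it also demands $i$ because $\Pi_2$ is excluded. Since $\Pi_3$ is excluded, no node observes $i$ without $j$. Thus $i$ and $j$ are observed by the same nodes. Varying $i$ and $j$, we see that all indices in $D$ are observed by the same nodes. A node observing an index outside $D$ is among these nodes, by $(*)$. Hence $O_s\supset D$ for all $s$.

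Since $\Pi_2$ is excluded, the demand sets now form a chain, whose largest member is $D$. Suppose that two sinks have demand sets different from $D$. Take $i$ in the smaller of these sets and $j\in D$ outside the larger. This gives $\Pi_4$, a contradiction. ∎

It suffices to prove part 2 for $\Pi_1,\dots,\Pi_4$. Indeed, suppose that $\Pi$ contains one of them, and take a source and a network for the smaller pattern. Make all remaining sources constant. Add the remaining source nodes and sinks, and join every source node to every added sink by an edge of capacity 14. The added sinks can always decode, and the original sinks receive nothing new.

## IV. A Network That Tests a Polymatroid

We construct a subnetwork with inputs $A,B$ and outputs $A',B'$, which acts as two separate links precisely when a given vector $h$ is almost entropic. The first stage adapts the construction of Chan and Grant [12]. The second adapts the butterfly tests of Dougherty and Zeger [19] and of Kamath *et al.* [13]; see also [14]. We need a converse that holds for vanishing error and assumes only two entropy bounds on the outputs, so we give full proofs.

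The phrase "$P\leftarrow(Q_1,\dots,Q_k)$ at rate $r$" describes a new node that receives $Q_1,\dots,Q_k$ and has one outgoing edge, of capacity $r$, carrying the *signal* $P$. The head of this edge is joined to every user of $P$ by an edge of capacity $r$. Thus each user can be given $P$, and in every code it receives a function of $P$.

Let $A$ and $B$ be signals of rates $\alpha>0$ and $\beta>0$. Write $h(i)$ for $h(\{i\})$.

*First stage.* Form $B_0,\dots,B_{m+1}\leftarrow B$. The rate of $B_0$ is $h([m])$, and the rate of $B_i$ is $h(i)$ for $i\in[m]$. The rate of $B_{m+1}$ brings the total to $\beta$. For $i\in[m]$ and nonempty $S\subset[m]$, form
$$\begin{aligned}
Z_i&\leftarrow B_0&&\text{at rate }h(i),\\
P_S&\leftarrow B_0&&\text{at rate }h(S),\\
C_S&\leftarrow B_0&&\text{at rate }h([m])-h(S),\\
F_i&\leftarrow(Z_i,B_i)&&\text{at rate }h(i).
\end{aligned}$$

A *test* $Q\Rightarrow B_j$ asks that the tuple $Q$ determine $B_j$. With $Z_S=(Z_i)_{i\in S}$, our tests are
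$$(Z_S,C_S)\Rightarrow B_0,\qquad(F_i,B_i,C_{\{i\}})\Rightarrow B_0,\qquad(F_i,P_S)\Rightarrow B_i\quad(i\in S).\tag{3}$$
List them as $Q_r\Rightarrow B_{j(r)}$ for $1\le r\le\ell$, and let $\kappa_r$ be the rate of $B_{j(r)}$.

*Second stage.* Form $A_r\leftarrow A$ at rate $\kappa_r$ for $1\le r\le\ell$, and $A_0\leftarrow A$ at rate $\alpha-\sum_r\kappa_r$. Each $B_j$ has a *current copy*, initially $B_j$ itself. For $r=1,\dots,\ell$ in turn, let $L$ be the current copy of $B_{j(r)}$, and form
$$W_r\leftarrow(L,A_r),\qquad L_r\leftarrow(W_r,A_r),\qquad A'_r\leftarrow(W_r,Q_r),$$
all at rate $\kappa_r$. Then make $L_r$ the current copy of $B_{j(r)}$. The tuples $Q_r$ always consist of first-stage signals.

Let $B'_j$ be the last copy of $B_j$. The outputs are
$$A'\leftarrow(A_0,A'_1,\dots,A'_\ell)\ \text{ at rate }\alpha,\qquad B'\leftarrow(B'_0,\dots,B'_{m+1})\ \text{ at rate }\beta.$$

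We call this subnetwork $\mathcal T(h;\alpha,\beta)$. Its graph depends only on $m$. Its capacities are integer linear combinations of $\alpha$, $\beta$ and the coordinates of $h$. They are nonnegative under (2) if we take a positive rational $\eta_m\le\min\{\alpha/\ell,\ \beta/(m+1)\}$.

**Lemma 4.1** (direct part). *Let $h\in\overline\Gamma^*_m$ satisfy (2), and let $\tau>0$. Let $A,B$ be arbitrarily distributed strings of at most $n(\alpha+\tau/2)$ and $n(\beta+\tau/2)$ bits. Then $\mathcal T(h;\alpha,\beta)$ has codes of slack $\tau$ with $\Pr\{(A',B')\ne(A,B)\}\to0$ as $n\to\infty$.*

*Proof.* We use randomness shared by all nodes, and fix it at the end to a value whose error probability is at most the average. A shared uniform mask is added to $B$ at the input and removed at the output. So we may assume that $B$ is uniform.

Split $A$ and $B$ into substrings. A piece of rate $r$ gets $\lfloor nr\rfloor$ bits, except that $A_0$ and $B_{m+1}$ take all the remaining bits.

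Put $\delta=\tau/6$. Choose a finite-valued vector $Z^*=(Z^*_1,\dots,Z^*_m)$ with $|H(Z_S^*)-h(S)|<\delta$ for all $S$. Let $\xi$ be uniform on $[0,1)$, with $B_0$ as its leading binary digits and shared random bits as the rest. Partition $[0,1)$ into intervals whose lengths are the probabilities of the values of $n$ independent copies of $Z^*$. Let $\mathbf z$ be the value whose interval contains $\xi$.

Call a value *typical* if, for every $S$, its $S$-projection has probability between $2^{-n(h(S)+2\delta)}$ and $2^{-n(h(S)-2\delta)}$. Then $\mathbf z$ is typical with probability tending to one. Let $Z_i$ and $P_S$ be the indices of $\mathbf z_i$ and $\mathbf z_S$ among the corresponding projections of typical values. These indices fit on their edges.

Let $\mathcal P$ be the set of possible pairs $(B_0,\mathbf z)$ with $\mathbf z$ typical. Two families of $p$ and $q$ disjoint intervals have at most $p+q$ intersecting pairs. Hence
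$$|\mathcal P|\le2\cdot2^{n(h([m])+2\delta)}.$$
Let $C_S$ be the position of $(B_0,\mathbf z)$ among the members of $\mathcal P$ with the same $\mathbf z_S$. At most $2\cdot2^{n(h(S)-3\delta)}$ projections are shared by more than $2^{n(h([m])-h(S)+5\delta)}$ members. Their total probability is at most $2\cdot2^{-n\delta}$. Thus $C_S$ fits on its edge with probability tending to one.

Put $F_i=Z_i\oplus B_i$, padding the shorter string with zeros. With probability tending to one, each $B_{j(r)}$ is now correctly decoded from $Q_r$. Put $W_r=L\oplus A_r$ and $L_r=W_r\oplus A_r$, and obtain $A_r'$ by adding the decoded $B_{j(r)}$ to $W_r$. The outputs then reproduce the inputs. ∎

**Lemma 4.2** (converse part). *Suppose that a sequence of codes for a network containing $\mathcal T(h;\alpha,\beta)$, with slack tending to zero, satisfies*
$$\hat H(A')\ge\alpha,\qquad\hat H(B'|A,A')\ge\beta.\tag{4}$$
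*Then $h\in\overline\Gamma^*_m$.*

*Proof.* Write $A_{\le r}=(A_1,\dots,A_r)$, and similarly for $A_{<r}$ and $A'_{\le r}$.

*Step 1: the pieces of $A$.* Since $B'\preceq(A,B)$ and $\hat H(B)\le\beta$, the second inequality in (4) gives
$$B\perp(A,A').\tag{5}$$
By the first inequality and (F1), we have $A'_{\le r}\preceq A'$ and $\hat H(A'_{\le r})=\kappa_1+\dots+\kappa_r$.

By construction $A'_{\le r}\preceq(A_{\le r},B)$. By (5) and (F2) we may drop $B$. Then (F1) shows that $A'_{\le r}\equiv A_{\le r}$ for every $r$, and that the $A_r$ are independent in the limit with $\hat H(A_r)=\kappa_r$. Consequently
$$A_r\preceq(A_r',A_{<r})\preceq(W_r,Q_r,A_{<r}).\tag{6}$$

*Step 2: the pieces of $B$.* We have $\hat H(B'|A)=\beta$ and $B'_j\preceq(B_j,A)$ for every $j$. The rates of the $B_j$ sum to $\beta$, as do those of the $B'_j$. By (F1), conditioned on $A$, the $B_j$ are independent in the limit and have limiting entropies equal to their rates. Moreover $B_j\preceq(B'_j,A)$.

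Fix $r$ and put $j=j(r)$. Since $B_j'\preceq(W_r,A)$, we get $B_j\preceq(W_r,A)$. The pair $(B_j,W_r)$ is a function of $(B,A_{\le r})$, so (5) gives $\hat I(B_j,W_r;A|A_{\le r})=0$. Therefore $B_j\preceq(W_r,A_{\le r})$. Together with (6), this yields
$$(B_j,A_r)\preceq(W_r,Q_r,A_{<r}).$$

Apply Lemma 2.1 with $Z=B_j$, $Q=(Q_r,A_{<r})$, $\Omega=(B,A_{<r})$, $P=A_r$ and $F=W_r$. It gives $B_j\preceq(Q_r,A_{<r})$. Since $(B_j,Q_r)\preceq B$, (5) and (F2) give $B_j\preceq Q_r$. Thus every test in (3) holds in the limit.

*Step 3: the polymatroid.* The first test gives $\hat H(Z_S)\ge h(S)$.

The second test gives $(B_0,B_i)\preceq(F_i,B_i,C_{\{i\}})$, so $\hat H(F_i,B_i)=2h(i)$ by (F1). Since $(F_i,B_i)\preceq(Z_i,B_i)$, another use of (F1) gives $Z_i\preceq(F_i,B_i)$.

For $i\in S$, the third test now gives $(Z_i,B_i)\preceq(F_i,P_S)$. Lemma 2.1, with $\Omega=B_0$ and $P=B_i$, yields $Z_i\preceq P_S$. Hence $\hat H(Z_S)\le\hat H(P_S)\le h(S)$.

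We have shown that $h(S)=\lim H(Z_S)/n$ for all $S$. Since $\overline\Gamma^*_m$ is a closed cone, it contains $h$. ∎

## V. The Four Minimal Patterns

Throughout this section we use $\mathcal T(h;1,1)$, and all other capacities are fixed integers. For each pattern we check two things. First, transmission is possible when $A'=A$ and $B'=B$. Second, transmissibility implies (4). Lemmas 4.1 and 4.2 then give effective universality.

### F. Nested-type networks: $\Pi_3$ and $\Pi_4$

Let $X,Y$ be independent fair bits. Sink $t_1$ receives $A'$, and sink $t_2$ receives $(A,B')$. For $\Pi_3$, form $A$ from $s_1$ and $B$ from $s_2$. For $\Pi_4$, form both from $s$, and let $t_3$ receive $A$.

For the direct part, send $A=X^n$ and $B=Y^n$.

For the converse, (F1) at $t_1$ gives $A'\equiv X$. Also $A\preceq X$. For $\Pi_3$ this holds by construction, and for $\Pi_4$ it follows from (F1) at $t_3$. The demand of $t_2$ then gives
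$$\hat H(B'|A,A')=\hat H(B'|X)\ge H(Y|X)=1.$$
Thus (4) holds.

### G. Helper-type and broadcast-type networks: $\Pi_1$ and $\Pi_2$

These patterns have too few sinks for the preceding argument. We choose a source that forces three interior nodes to decode.

Take five independent fair bits $u=(a,a',b,b',b'')$, and put
$$u_1=(a),\qquad u_2=(a,a'),\qquad u_3=(b,b',b'').$$
For $j=1,2,3$, let $X_j$ be a uniformly random affine function from $\mathbb F_2^j$ to $\mathbb F_2$. These functions are independent of each other and of $u$. Put
$$v_j=X_j(u_j),\qquad Y_j=(u_j,v_j),\qquad X=(X_1,X_2,X_3),\qquad Y=(Y_1,Y_2,Y_3).$$
Then $H(X_j)=H(Y_j)=j+1$, $H(X)=9$ and $H(Y)=8$. The pair is a function of 14 fair bits.

**Lemma 5.1.** *Let $(P,Q)$ be either $(X_j,Y_j)$ or $(Y_j,X_j)$. If $\hat I(W;Q|P)=0$, then*
$$\hat I(W;Q)\le\frac{\hat I(W;P)}{j+1}.$$

*Proof.* Write $X_j(z)=\langle x,z\rangle+x_0$. The vectors $(x,x_0)$ and $(u_j,v_j)$ are jointly uniform subject to $x_0+v_j=\langle x,u_j\rangle$. This law is symmetric in the two vectors; for $j=1$ this is the symmetry of oblivious transfer [24]. So we may take $(P,Q)=(X_j,Y_j)$.

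First consider one letter and a variable $W^*$ with $I(W^*;Q|P)=0$. Then $u_j$ is independent of $(W^*,X_j)$. Hence $I(W^*;Q)$ is the average of $I(W^*;X_j(z))$ over $z\in\mathbb F_2^j$. For each $z$, the values of $X_j$ at $z,z+e_1,\dots,z+e_j$ are independent, where the $e_k$ are the unit vectors. The mutual informations of these $j+1$ values with $W^*$ therefore sum to at most $I(W^*;X_j)$. Averaging over $z$ gives
$$(j+1)I(W^*;Q)\le I(W^*;P).$$

For blocks, let $i$ be a uniform time index, put $W^*=(i,W,P^{i-1},Q^{i-1})$, and identify $(P,Q)$ with its letter at time $i$. The chain rule gives
$$\begin{aligned}
I(W;Q^n)&\le nI(W^*;Q),\\
nI(W^*;P)&\le I(W;P^n,Q^n)=I(W;P^n)+o(n),\\
nI(W^*;Q|P)&\le I(W;Q^n|P^n)=o(n).
\end{aligned}$$
By Carathéodory's theorem, $W^*$ can be given an alphabet of bounded size without changing the law of $(P,Q)$ or the three single-letter informations. Pass to a convergent subsequence of laws and apply the one-letter inequality to the limit. ∎

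*The network.* For $\Pi_1$, form $A$, $B$ and three further signals $N_1,N_2,N_3$ from $s_2$. Form $R_1,R_2,R_3$ from $s_1$. Both $N_j$ and $R_j$ have rate $j$. Put
$$S_1=(N_1,A),\qquad S_2=(N_2,A'),\qquad S_3=(N_3,B'),$$
and form $T_j\leftarrow(R_j,S_j)$ at rate $j+1$. Sink $t_1$ receives $(T_1,T_2,T_3)$.

For $\Pi_2$, form the $R_j$ and a signal $\tilde Y$ of rate 8 from $s$. Sink $t_2$ receives only $\tilde Y$. Form $A$, $B$ and the $N_j$ from $\tilde Y$, and complete the network as for $\Pi_1$.

*Direct part.* Work letter by letter, with $\tilde Y=Y$, $A=a$ and $B=b$. Let $N_j$ consist of all bits of $Y_j$ except the first, and let $R_j$ be the linear part of $X_j$. Then $S_j$ gives $Y_j$. An affine function is determined by its linear part and its value at one known point, so we can send $T_j=X_j$.

*Converse part.* For $\Pi_2$, (F1) at $t_2$ gives $\tilde Y\equiv Y$. Thus for both patterns
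$$S_j\preceq Y,\qquad\hat H(S_j)\le j+1.$$
We use nothing about $R_j$ except its rate, so both versions of $\Pi_1$ are covered. By (F1) at $t_1$, we have $(T_1,T_2,T_3)\equiv X$, and the $T_j$ are independent in the limit with $\hat H(T_j)=j+1$.

*Step 1: $T_{\le k}\equiv X_{\le k}$ for every $k$.* Fix $k$, and put
$$T=T_{\le k},\qquad\theta_j=\frac{\hat I(T;X_j|X_{<j})}{j+1}\in[0,1].$$
Since $T\preceq X$,
$$\sum_{j=1}^3(j+1)\theta_j=\hat H(T)=\sum_{j\le k}(j+1).\tag{7}$$
Since $T\preceq(R_{\le k},Y)$, we have $\hat H(T|Y)\le\sum_{j\le k}j$. Hence $\hat I(T;Y)\ge k$.

For a given $j$, let $W$ consist of $T$, $X_{<j}$ and the bits of $u$ outside $u_j$. As $T\preceq X$ and $u$ is independent of $X$,
$$\hat I(W;Y_j|X_j)=0,\qquad\hat I(W;X_j)=(j+1)\theta_j.$$
The tuple $(T,u,v_{<j})$ is a function of $(W,u_j)$, and $v_j$ is independent of $u_j$. Lemma 5.1 therefore gives
$$\hat I(T;v_j|u,v_{<j})\le\hat I(W,u_j;v_j)\le\hat I(W;Y_j)\le\theta_j.$$
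Summing over $j$ and using $T\perp u$, we get $\sum_j\theta_j\ge\hat I(T;Y)\ge k$. Combined with (7), this gives
$$\sum_{j=1}^3\big(j-k-\tfrac12\big)\big(\theta_j-\mathbf 1\{j\le k\}\big)\le0.$$
Every term is nonnegative, so $\theta_j=\mathbf 1\{j\le k\}$. Thus $\hat I(T;X_{\le k})=H(X_{\le k})=\hat H(T)$, which proves the claim.

*Step 2: the interior nodes decode.* Now put $W=(S_j,X_{<j})$. Given $Y_j$, the function $X_j$ is independent of $(Y,X_{<j})$. Hence $\hat I(W;X_j|Y_j)=0$. By Step 1,
$$X_j\preceq T_{\le j}\preceq(W,R_j),$$
so $\hat I(W;X_j)\ge(j+1)-j=1$. Lemma 5.1, with $(P,Q)=(Y_j,X_j)$, gives $\hat I(W;Y_j)\ge j+1$. That is,
$$Y_j\preceq(S_j,X_{<j}).\tag{8}$$
Since $H(Y_j|X_{<j})=j+1\ge\hat H(S_j)$, (F1) also gives
$$S_j\preceq(Y_j,X_{<j}).\tag{9}$$

*Step 3: verification of (4).* By (8) for $j=2$,
$$\hat H(A')\ge H(Y_2|X_1)-\hat H(N_2)\ge1.$$
Put $\Omega=(u_2,X_1,X_2)$. It determines $Y_1$ and $Y_2$, so $(A,A')\preceq\Omega$ by (9). It is independent of $Y_3$, so (8) for $j=3$ gives
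$$\hat H(B'|A,A')\ge\hat H(B'|\Omega)\ge H(Y_3|\Omega)-\hat H(N_3)\ge1.$$
This proves (4) and completes the proof of Theorem 3.1. ∎

## VI. Transmissibility with One Helper

We now prove Theorem 3.2.

If $I(X;Y|J)=0$, then $H(X|J)=H(X|Y)$. The helper can therefore replace $Y$ by $J$ without changing (1). Since $J$ is a function of $X$, demanding $X$ is the same as demanding $(X,J)$. Han's theorem proves part 1.

From now on assume $I(X;Y|J)>0$. An arbitrary pair need not have the components used in Section V. Instead, we place the two messages of an optimal two-round protocol on the two inputs of $\mathcal T$. Their optimality will force (4).

Call a pair $(U,V)$ of finite-valued auxiliary variables *admissible* if
$$I(U;Y|X)=I(V;X|U,Y)=I(X;Y|U,V)=0.\tag{10}$$
These are the two-round constraints in Tyagi's interactive common information [25]. Let $\mathcal R$ be the set of triples
$$\big(I(U;X|Y),\ I(V;Y|U),\ I(U;Y)\big)$$
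arising from admissible pairs. For $r\ge0$, put
$$\psi(r)=\min\{I(V;Y|U):(U,V)\text{ admissible},\ I(U;X|Y)\le r\}.$$

Given the source, all the quantities involved are determined by six conditional entropies: those of $X$, $Y$ and $(X,Y)$, given $U$ and given $(U,V)$. Apply Carathéodory's theorem to $V$ for each value of $U$, and then to $U$. It shows that any pair, admissible or not, can be replaced by one with the same six entropies and with alphabets of size at most $|\mathcal X||\mathcal Y|+6$. Hence $\mathcal R$ is compact. The pair with $U$ constant and $V=Y$ is admissible, so the minimum exists. By time sharing, $\mathcal R$ and $\psi$ are convex.

**Lemma 6.1.** *There is a rational $\alpha\in(0,H(X|Y))$ with $\psi(\alpha)>0$. For such an $\alpha$, every minimizing pair has $I(U;X|Y)=\alpha$.*

*Proof.* Suppose that $\psi(0)=0$, and take a minimizing pair. On the support of $(X,Y)$ we have $p(u|x,y)=p(u|x)=p(u|y)$, so this conditional law depends only on $J$. Therefore
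$$I(X;Y|U)=H(J|U)+I(X;Y|J)>0.$$
On the other hand, $I(V;X,Y|U)=0$, which gives $I(X;Y|U)=I(X;Y|U,V)=0$. This contradiction shows that $\psi(0)>0$. By compactness, $\psi(\alpha)>0$ for all small $\alpha>0$.

The pair with $U=X$ and $V$ constant shows that $\psi(H(X|Y))=0$. If a minimizer at $\alpha$ had $I(U;X|Y)<\alpha$, a little time sharing with this pair would lower the objective. ∎

Fix such an $\alpha$ and a minimizing pair. Put
$$\beta=\psi(\alpha),\qquad\gamma=I(U;Y).$$
By (10),
$$I(U;X)=\alpha+\gamma,\qquad H(X|U,V)=H(X|U,Y)=H(X|Y)-\alpha.\tag{11}$$

**Lemma 6.2.** *Suppose that $\Omega\preceq X$, $\;W\preceq(\Omega,Y)$, $\;\hat H(\Omega|Y)\le\alpha$ and $\hat I(X;Y|\Omega,W)=0$. Then $\hat H(W|\Omega)\ge\beta$.*

*Proof.* In this proof subscripts denote time, and $(U,V)$ denotes a new pair. Let $i$ be a uniform time index, identify $(X,Y)$ with $(X_i,Y_i)$, and put
$$U=(i,\Omega,X^{i-1},Y_{i+1}^n),\qquad V=W.$$
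Telescoping the entropies $H(X^k,Y_{k+1}^n|\Omega)$, $0\le k\le n$, gives
$$H(X^n|\Omega)-H(Y^n|\Omega)=n[H(X|U)-H(Y|U)].$$
Also $H(X^n|\Omega,W,Y^n)\le nH(X|U,V,Y)$. Following Tyagi and Watanabe [26], we bound the first two quantities in (10) together:
$$\begin{aligned}
o(n)&=I(\Omega;Y^n|X^n)+I(W;X^n|\Omega,Y^n)\\
&=nH(Y|X)+H(X^n|\Omega)-H(Y^n|\Omega)-H(X^n|\Omega,W,Y^n)\\
&\ge n[H(Y|X)+H(X|U)-H(Y|U)-H(X|U,V,Y)]\\
&=n[I(U;Y|X)+I(V;X|U,Y)].
\end{aligned}$$
The chain rule further gives
$$nI(X;Y|U,V)\le I(X^n;Y^n|\Omega,W)=o(n),$$
$$nI(U;X|Y)\le I(\Omega;X^n|Y^n)\le n\alpha+o(n).$$
Finally, $H(Y^n|\Omega)\ge nH(Y|U)$, while
$$H(Y^n|\Omega,W)=H(Y^n|\Omega,W,X^n)+o(n)\le nH(Y|U,V)+o(n).$$
Hence $H(W|\Omega)\ge I(W;Y^n|\Omega)\ge nI(V;Y|U)-o(n)$.

Reduce the alphabets as above and pass to a convergent subsequence. The limit is an admissible pair with $I(U;X|Y)\le\alpha$ and $I(V;Y|U)\le\hat H(W|\Omega)$. ∎

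*Proof of Theorem 3.2, part 2.* From $s_1$ form $A$ at rate $\alpha$ and $R$ at rate $H(X|Y)-\alpha$. From $s_2$ form $\tilde Y$ at rate $\lceil\log|\mathcal Y|\rceil$. Then form
$$B\leftarrow(A,\tilde Y)\ \text{ at rate }\beta,\qquad T_1\leftarrow(A,\tilde Y)\ \text{ at rate }\gamma.$$
Feed $A$ and $B$ into $\mathcal T(h;\alpha,\beta)$, and form
$$T_2\leftarrow(A,T_1,B',R)\ \text{ at rate }H(X)-\alpha-\gamma.$$
The sink receives $(A',T_1,T_2)$. All rates are nonnegative by (11).

*Direct part.* Let $h\in\overline\Gamma^*_m$. By Lemma 4.1 we may assume that $A'=A$ and $B'=B$. We use the standard two-round random code of Kaspi [27] (see also [28, Ch. 20]) for the minimizing pair $(U,V)$. Every rate below is met up to an arbitrarily small excess, and every step succeeds with probability tending to one.

Node $s_1$ covers $X^n$ by a codeword $U^n$ from a codebook of rate $I(U;X)=\alpha+\gamma$, which is divided into equal bins. It sends the Wyner–Ziv bin index as $A$, at rate $I(U;X|Y)=\alpha$. It also sends an independent random bin index of $X^n$ as $R$. The helper sends $\tilde Y=Y^n$.

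The nodes receiving $(A,Y^n)$ decode $U^n$. The signal $T_1$ is the position of $U^n$ in its bin. The signal $B$ is the index of a codeword $V^n$ covering $Y^n$ given $U^n$, at rate $I(V;Y|U)=\beta$. By the Markov lemma, $(U^n,V^n,X^n,Y^n)$ is jointly typical.

The node forming $T_2$ knows $U^n$ and $V^n$. By (11), $R$ has rate $H(X|U,V)$, so this node decodes $X^n$. It sends the index of $X^n$ among the sequences jointly typical with $U^n$, at rate $H(X|U)=H(X)-\alpha-\gamma$. The sink recovers $U^n$ from $(A',T_1)$, and then $X^n$ from $T_2$.

*Converse part.* Suppose that the pair is transmissible. The rates entering the sink sum to $H(X)$. By (F1),
$$(A',T_1,T_2)\equiv X,\qquad\hat H(A')=\alpha.$$
Put $\Omega=(A,A',T_1)$. Since $A$ is a function of $X^n$, we have $\Omega\preceq X$. Both $\Omega$ and $B'$ are functions of $(A,Y^n)$. Hence $\hat H(\Omega|Y)\le\alpha$ and $B'\preceq(\Omega,Y)$. Moreover $X\preceq(\Omega,B',R)$, so
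$$\hat H(X|\Omega,B')\le H(X|Y)-\alpha\le\hat H(X|A,Y)=\hat H(X|\Omega,B',Y).$$
Thus $\hat I(X;Y|\Omega,B')=0$. Lemma 6.2 gives
$$\hat H(B'|A,A')\ge\hat H(B'|\Omega)\ge\beta.$$
So (4) holds, and $h\in\overline\Gamma^*_m$ by Lemma 4.2. ∎

*Proof of Theorem 3.2, part 3.* For rational $h$, the capacities just constructed are explicit rational combinations of $1,H(X),H(X|Y),\beta,\gamma$. By Theorem 2.1, it remains to choose the minimizer so that $\beta$ and $\gamma$ are computable.

The conditions (10) are polynomial equations in the joint law. With the alphabet bound above, the admissible laws form a compact semialgebraic set defined over $\mathbb Q$. Tarski's decision procedure tells which rational boxes meet this set, and entropy has a computable modulus of continuity. So for every rational $\varepsilon>0$ we can compute a finite rational set $\mathcal R_\varepsilon$ within Hausdorff distance $\varepsilon$ of $\mathcal R$ in the maximum norm.

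Among the points of $\mathcal R_\varepsilon$ with first coordinate at most $\alpha+\varepsilon$, the least second coordinate lies between $\psi(\alpha+2\varepsilon)-\varepsilon$ and $\psi(\alpha)+\varepsilon$. Convexity gives
$$\psi(\alpha)-\psi(\alpha+2\varepsilon)\le2\varepsilon H(Y)/\alpha.$$
Thus $\beta$ is computable.

The possible values of $\gamma$ form the interval $\{z:(\alpha,\beta,z)\in\mathcal R\}$. If it has positive length, choose $\gamma$ rational. Suppose it is a single point. Compute $\beta_\varepsilon$ within $\varepsilon$ of $\beta$, and list the third coordinates of the points of $\mathcal R_\varepsilon$ whose first two coordinates are within $2\varepsilon$ of $(\alpha,\beta_\varepsilon)$. The list contains a number within $\varepsilon$ of $\gamma$. By compactness its diameter tends to zero with $\varepsilon$. So $\gamma$ is computable in this case too. ∎

**Example 6.1.** Let $(X,Y)$ be the binary symmetric source with crossover probability $0<p<1/2$, as in Example 2 of [3], and let there be one sink. If the sink demands both sources, three cut inequalities decide transmissibility on every network.

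Now let it demand only $X$. The common part is constant and $I(X;Y)>0$, so the pair is universal. On some graph, the capacity vectors that allow transmission do not form a polyhedron. For rational $p$, transmissibility is undecidable in the sense of Theorem 3.2, part 3.

**Remark 6.1.** Our undecidability statements concern exact transmissibility, with the graph as part of the input. They do not exclude approximation algorithms. We also classify individual sources only for the helper pattern. For the broadcast pattern $\Pi_2$ we have exhibited one universal pair, and we do not know whether every pair with $I(X;Y|J)>0$ is universal.
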